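# The Number of Quadratic Constraints Needed for MVDR Steering Vector Estimation over an Angular Sector

Claude

*Autonomous unpublished manuscript*

*Abstract*—Robust adaptive beamformers based on steering vector estimation maximize the output power under a few quadratic constraints. The prior knowledge behind these constraints is that the steering vector is close to some array manifold vector in a known angular sector. We ask how many quadratic constraints it takes to express this knowledge. For an $N$-element half-wavelength uniform linear array, let $m^\star$ be the least number of homogeneous quadratic constraints on the sphere $\|\boldsymbol a\|^2=N$ that accept every vector with squared mismatch at most $\epsilon_1$ and reject every vector with squared mismatch above $\epsilon_2$. Suppose that the sector covers a fixed fraction $\sigma$ of the spatial frequencies, that $\epsilon_1\le 3\epsilon_2/4$, and that $\epsilon_2/N$ is bounded away from one. We prove that $\ln m^\star\sim\kappa\sigma\epsilon_1^2/\epsilon_2$, with an explicit constant $\kappa\approx7.486$, whenever $\epsilon_1=o(N)$ and $\epsilon_1^2/\epsilon_2\gg\ln^2N$. For mismatches proportional to $N$, the number is exponential in $N$, even if ellipsoidal and other inhomogeneous Hermitian constraints are allowed. The lower bounds rest on non-asymptotic inequalities that hold for any array geometry. In contrast, six constraints suffice when there is no mismatch, and seven suffice for any mismatch when one auxiliary vector is allowed.

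## I. Introduction

The minimum variance distortionless response (MVDR) beamformer is sensitive to errors in the steering vector of the signal of interest. One remedy is to estimate that vector from the data, within a set that encodes the prior knowledge. This paper is about the number of constraints needed to describe such a set.

We begin with the notation. Vectors and matrices are in boldface, $(\cdot)^H$ is the conjugate transpose, and $j=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\succeq$ is the semidefinite order. We write $\operatorname{dist}(\boldsymbol x,\mathbb C\boldsymbol u)$ for the distance from $\boldsymbol x$ to the complex line through $\boldsymbol u$. For unit vectors it equals $(1-|\boldsymbol u^H\boldsymbol x|^2)^{1/2}$, so it is symmetric and 1-Lipschitz in each argument. The circular complex Gaussian law is denoted by $\mathcal{CN}$.

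Consider an array of $N$ elements with manifold $\boldsymbol d(\theta)$, where $\|\boldsymbol d(\theta)\|^2=N$, and a signal whose direction lies in $\Theta=[\theta_{\min},\theta_{\max}]$. Given a sample covariance matrix $\hat{\boldsymbol R}\succ\boldsymbol 0$, the steering vector is estimated by maximizing the output power:

$$\underset{\boldsymbol a}{\text{minimize}}\ \ \boldsymbol a^H\hat{\boldsymbol R}^{-1}\boldsymbol a\qquad\text{subject to}\ \ \boldsymbol a\in\mathcal A.\tag{1}$$

The beamvector is then proportional to $\hat{\boldsymbol R}^{-1}\boldsymbol a$.

In [2], $\mathcal A$ is the intersection of a sphere and a ball. In [3] it is an ellipsoid, and in [4] it is a sphere cut by one quadratic sector constraint. Huang, Zhou and Vorobyov [1] combine a sector constraint, a double-sided norm constraint, and a similarity constraint $\|\boldsymbol a-\boldsymbol a_0\|^2\le\epsilon$ or its ellipsoidal version. A phase rotation makes the similarity constraint homogeneous. Only three homogeneous constraints then remain, so the semidefinite relaxation is tight by [5].

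The stated purpose of the similarity constraint in [1] is to keep the estimate near at least one steering vector of the sector. The constraint itself is centered at the midpoint of $\Theta$, which is adequate when the sector is about one beamwidth wide. For a wider sector, a small ball misses most of the legitimate steering vectors. Unions of small balls have been used for that case [6], [7], but they give up the form of a single quadratically constrained quadratic program (QCQP). It is natural to ask whether a few better chosen quadratic constraints would do. We have not found this question in the literature.

The closest results that we know concern convex sets. Exponentially many halfspaces are needed to approximate a ball [8] or a cone of nonnegative polynomials [9], and there are related bounds for semidefinite descriptions [10], [11]. Auxiliary variables can remove such growth [12]. We follow the classical plan for these lower bounds, which is to show that one constraint rejects a random test vector only rarely. However, our set is not convex, and our constraints may be indefinite and arbitrarily ill-conditioned, so those results do not apply.

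First, we bound the probability that one homogeneous constraint rejects a Gaussian vector spread over the sector. The bound holds for every array.

Second, we prove a bound of the same order for inhomogeneous constraints, which covers the ellipsoidal designs of [1] and [3].

Third, for uniform linear arrays (ULAs) and small relative mismatch, we construct a family of constraints whose size matches the homogeneous lower bound, including the constant in the exponent.

Section II formulates the problem and states the main theorem. The lower bounds are proved in Section III and the upper bounds in Section IV. Section V evaluates the bounds in examples, and Section VI concludes. The proof for inhomogeneous constraints is in the Appendix.

## II. Sector Designs and Their Number of Constraints

The set of steering vectors with squared mismatch at most $\epsilon$ is

$$\mathcal T(\epsilon)=\Big\{\boldsymbol a\ \Big|\ \|\boldsymbol a\|^2=N,\ \min_{\theta\in\Theta,\,c\in\mathbb C}\|\boldsymbol a-c\,\boldsymbol d(\theta)\|^2\le\epsilon\Big\}.$$

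We consider feasible sets of the form

$$\mathcal A=\{\boldsymbol a\mid\|\boldsymbol a\|^2=N,\ \boldsymbol a^H\boldsymbol M_i\boldsymbol a\le0,\ i=1,\dots,m\},\tag{2}$$

where the $\boldsymbol M_i$ are arbitrary Hermitian matrices that do not depend on the data. On the sphere, the sector constraints of [1] and [4] have this form, and so does the similarity constraint after phase rotation. Let $m^\star(\epsilon_1,\epsilon_2)$ be the least $m$ for which some set (2) satisfies

$$\mathcal T(\epsilon_1)\subseteq\mathcal A\subseteq\mathcal T(\epsilon_2).\tag{3}$$

Both inclusions have a direct meaning. If $\boldsymbol a\in\mathcal A$ and $\hat{\boldsymbol R}=\boldsymbol I+\boldsymbol a\boldsymbol a^H$, the solutions of (1) are the phase rotations of $\boldsymbol a$. Hence the left inclusion holds exactly when every vector of $\mathcal T(\epsilon_1)$ is recovered in the absence of interference. The right inclusion holds exactly when every solution of (1), for every $\hat{\boldsymbol R}$, has squared mismatch at most $\epsilon_2$. A double-sided norm constraint does not escape our lower bounds, since they apply to the slice $\|\boldsymbol a\|^2=N$.

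For a half-wavelength ULA, $\boldsymbol d(\theta)=\sqrt N\boldsymbol u(\omega)$, where $\omega=\pi\sin\theta$ and

$$\boldsymbol u(\omega)=N^{-1/2}[1,e^{j\omega},\dots,e^{j(N-1)\omega}]^T.$$

The frequency $\omega$ ranges over an interval $\Omega$ of length $2\pi\sigma$, with $\sigma=(\sin\theta_{\max}-\sin\theta_{\min})/2$.

Let $h(t)=t-1-\ln t$, and define

$$\kappa=\min_{0<y<1}\frac{h(y^3)}{(1-y)^3}\approx7.486.\tag{4}$$

The derivative of this ratio has the sign of $y^2-1/y-3\ln y$, a function that increases from $-\infty$ and then decreases to $0$. The minimizer $\tau$ is therefore unique, and checking signs gives $0.2<\tau<0.22$.

**Theorem II.1** *Consider a half-wavelength ULA. Fix a sector with $\sigma>0$ and a number $\eta\in(0,1)$. Suppose that*

$$1\le\epsilon_1\le\tfrac34\epsilon_2,\qquad\epsilon_2\le(1-\eta)N,$$

*and put $L=\sigma\epsilon_1^2/\epsilon_2$.*

1) *For every $\delta>0$ there are $\alpha_0,K,N_0>0$, depending only on $\delta,\sigma,\eta$, such that for $N\ge N_0$ and $\epsilon_1\le\alpha_0N$,*
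$$(\kappa-\delta)L-1\le\ln m^\star\le(\kappa+\delta)L+K\ln^2N.$$
*In particular, $\ln m^\star\sim\kappa L$ if $\epsilon_1/N\to0$ and $L/\ln^2N\to\infty$.*

2) *There are $K,N_0$, depending only on $\sigma,\eta$, such that for $N\ge N_0$ and with no further restriction on $\epsilon_1$,*
$$L/K-1\le\ln m^\star\le K(L+\ln^2N).$$

The width of the sector alone does not cause this growth. The next proposition shows this through the shift invariance of the ULA, familiar from [13].

**Proposition II.2** *For a half-wavelength ULA with $N\ge2$, we have $m^\star(0,0)\le6$. For every $\epsilon$, the set $\mathcal T(\epsilon)$ is described exactly by $\|\boldsymbol a\|^2=N$ and seven homogeneous quadratic inequalities in $\boldsymbol a$ and an auxiliary vector $\boldsymbol z\in\mathbb C^N$.*

*Proof:* Let $\omega_c$ be the midpoint of $\Omega$, and impose

$$|z_1|^2=|z_2|^2,\qquad\sum_{i<N}z_{i+1}z_i^*=(N-1)z_2z_1^*,$$

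$$\sum_{i<N}(|z_i|^2+|z_{i+1}|^2)\le2(N-1)|z_1|^2,\qquad\Re(e^{-j\omega_c}z_2z_1^*)\ge\cos(\pi\sigma)|z_1|^2.$$

Every multiple of $\boldsymbol u(\omega)$ with $\omega\in\Omega$ satisfies these conditions. Conversely, if $z_1=0$, the third condition gives $\boldsymbol z=\boldsymbol 0$. Otherwise $z_2=e^{j\omega}z_1$, and the second and third conditions give $\sum_{i<N}|z_{i+1}-e^{j\omega}z_i|^2\le0$. The fourth places $\omega$ in $\Omega$ modulo $2\pi$.

Three real equations $q_1=q_2=q_3=0$ amount to the four inequalities $q_i\le0$ and $-q_1-q_2-q_3\le0$. This gives six inequalities. The seventh is $\|\boldsymbol a-\boldsymbol z\|^2\le(\epsilon/N)\|\boldsymbol a\|^2$. ∎

From now on we work with unit vectors. We put $\alpha=\epsilon_1/N$, $\beta=\epsilon_2/N$ and $\mathcal U=\{\boldsymbol d(\theta)/\sqrt N\mid\theta\in\Theta\}$. Then $\mathcal T(\epsilon_1)/\sqrt N$ is the union over $\boldsymbol u\in\mathcal U$ of the caps

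$$\mathcal C(\boldsymbol u,\alpha)=\{\boldsymbol x\mid\|\boldsymbol x\|=1,\ |\boldsymbol u^H\boldsymbol x|^2\ge1-\alpha\}.$$

## III. Lower Bounds on the Number of Constraints

### A. One homogeneous constraint, general array

The constant $\kappa$ enters through a scalar inequality.

**Lemma III.1** *For $\rho>0$ and $0\le w<1$,*

$$\chi_\rho(w):=\ln\Big(1+\frac{\rho w}{1-w}\Big)\ge\frac{w}{1/\kappa+1/\rho}.$$

*Proof:* Let $w>0$, $X=\rho w/(1-w)$ and $y=(1+X)^{-1/3}$. By (4) and Hölder's inequality,

$$\ln(1+X)=h(y^3)+Xy^3\ge\kappa(1-y)^3+Xy^3\ge(\kappa^{-1/2}+X^{-1/2})^{-2}.$$

By the Cauchy–Schwarz inequality,

$$(\kappa^{-1/2}+X^{-1/2})^2\le\frac1{\kappa w}+\frac1{X(1-w)}=\frac1w\Big(\frac1\kappa+\frac1\rho\Big).\qquad∎$$

We also use the S-lemma [14]. It states that if $\boldsymbol x^H\boldsymbol A\boldsymbol x\ge0$ implies $\boldsymbol x^H\boldsymbol M\boldsymbol x\le0$, and $\boldsymbol A$ has a positive eigenvalue, then $\boldsymbol M+\nu\boldsymbol A\preceq\boldsymbol 0$ for some $\nu\ge0$. Define

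$$s_\alpha=\frac{\kappa\alpha}{1+33\alpha}.$$

**Lemma III.2** *Let $0<\alpha<1$ and $\|\boldsymbol u\|=1$. Let $\boldsymbol M$ be Hermitian with largest eigenvalue $1$, and suppose that $\boldsymbol x^H\boldsymbol M\boldsymbol x\le0$ on $\mathcal C(\boldsymbol u,\alpha)$. Then there is $t\in(0,1]$ such that*

$$\boldsymbol u^H(\boldsymbol I-s\boldsymbol M)^{-1}\boldsymbol u\le1-\alpha s/t\qquad(0\le s<t).\tag{5}$$

*Moreover,*

$$\boldsymbol u^H\ln(\boldsymbol I-s\boldsymbol M)\,\boldsymbol u\ge\alpha s\qquad(0\le s\le s_\alpha).\tag{6}$$

The number $t$ may vary with $\boldsymbol u$. The range of $s$ in (6) does not, so (6) can be averaged over the sector.

*Proof:* Apply the S-lemma with $\boldsymbol A=\boldsymbol u\boldsymbol u^H-(1-\alpha)\boldsymbol I$. The multiplier $\nu$ is positive, because $\boldsymbol M$ has a positive eigenvalue. With $t=1/(\nu(1-\alpha))$ we obtain $\boldsymbol I-t\boldsymbol M\succeq\boldsymbol u\boldsymbol u^H/(1-\alpha)$, which forces $t\le1$. For $\zeta=s/t<1$,

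$$\boldsymbol I-s\boldsymbol M\succeq(1-\zeta)\boldsymbol I+\zeta\boldsymbol u\boldsymbol u^H/(1-\alpha).$$

The left side of (5) is thus at most $(1+\zeta\alpha/(1-\alpha))^{-1}\le1-\zeta\alpha$.

The left side of (6) is concave in $s$ and vanishes at $s=0$. It is therefore enough to prove the inequality at one point of $[s_\alpha,1)$. Since $\kappa<8$, we may take

$$\alpha'=\frac{\alpha}{1+25\alpha},\qquad k=\kappa\alpha',\qquad s=\frac k{1+k}.$$

Let $\lambda\le1$ be a random eigenvalue of $\boldsymbol M$, with probabilities given by the squared moduli of the coordinates of $\boldsymbol u$ in an eigenbasis. We must show that $\mathsf E\ln(1-s\lambda)\ge\alpha s$.

If $t>s$, Jensen's inequality and (5) give $\mathsf E\ln(1-s\lambda)\ge-\ln(1-\alpha s/t)\ge\alpha s$.

Now let $t\le s$. By continuity, (5) gives $\mathsf E(1-t\lambda)^{-1}\le1-\alpha$. Put

$$l=\frac t{1-t},\qquad\rho=\frac kl\ge1,\qquad w=\frac{l(1-\lambda)}{1+l(1-\lambda)}.$$

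Then

$$\mathsf Ew\ge\frac{l+\alpha}{1+l},\qquad\ln(1-s\lambda)=\chi_\rho(w)-\ln(1+k).$$

If $\rho\le2$, the function $\chi_\rho(w)=\ln(1+(\rho-1)w)-\ln(1-w)$ is increasing and convex. Hence $\mathsf E\chi_\rho(w)\ge\ln(1+k/(1-\alpha))$, and

$$\mathsf E\ln(1-s\lambda)\ge\ln\Big(1-s+\frac s{1-\alpha}\Big)\ge-s\ln(1-\alpha)\ge\alpha s.$$

If $\rho>2$, then $l<4\alpha'$. This gives $(l+\alpha)/(l+\alpha')\ge1+5\alpha\ge(1+l)(1+\alpha)$. By Lemma III.1,

$$\mathsf E\chi_\rho(w)\ge\frac{k(l+\alpha)}{(1+l)(l+\alpha')}\ge k(1+\alpha)\ge\ln(1+k)+\alpha s.\qquad∎$$

Let $\boldsymbol u$ now be a random element of $\mathcal U$, and let $B>0$ satisfy

$$\boldsymbol\Sigma:=\mathsf E[\boldsymbol u\boldsymbol u^H]\preceq\boldsymbol I/B.\tag{7}$$

If $\theta$ is uniform, one can take $B=\operatorname{tr}\boldsymbol C/\|\boldsymbol C\|$, where $\boldsymbol C=\int_\Theta\boldsymbol d(\theta)\boldsymbol d^H(\theta)\,d\theta$ is the sector matrix of [1]. For a ULA with $\omega$ uniform on $\Omega$, extending the integral to a full period shows that $B=\sigma N$ is admissible. Thus $B$ counts the beamwidths in the sector.

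**Theorem III.3** *Assume (7) and let $0<\alpha<1$. Suppose that $\boldsymbol x^H\boldsymbol M\boldsymbol x\le0$ on $\mathcal C(\boldsymbol u,\alpha)$ for all $\boldsymbol u\in\mathcal U$. If $\boldsymbol g\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol\Sigma)$, then*

$$\Pr(\boldsymbol g^H\boldsymbol M\boldsymbol g>0)\le e^{-B\alpha s_\alpha}.\tag{8}$$

*If $\boldsymbol u_0\in\mathcal U$, $0<b<1$ and $\boldsymbol x=\sqrt{1-b}\,\boldsymbol u_0+\sqrt b\,\boldsymbol g$, then*

$$\Pr(\boldsymbol x^H\boldsymbol M\boldsymbol x>0)\le\exp\Big(-\frac{B\alpha}b\min\{s_\alpha,1-b\}\Big).\tag{9}$$

*Proof:* The claims are trivial if $\boldsymbol M\preceq\boldsymbol 0$, so scale the largest eigenvalue of $\boldsymbol M$ to $1$. Allow $b=1$, which corresponds to (8). Put $\bar{\boldsymbol x}=\sqrt{1-b}\,\boldsymbol u_0$ and $\boldsymbol\Gamma=(B\boldsymbol\Sigma)^{1/2}\preceq\boldsymbol I$. Then $\boldsymbol x=\bar{\boldsymbol x}+\sqrt{b/B}\,\boldsymbol\Gamma\boldsymbol z$ with $\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$. For $0<s\le s_\alpha$, Markov's inequality and Gaussian integration give

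$$\Pr(\boldsymbol x^H\boldsymbol M\boldsymbol x>0)\le\mathsf E\,e^{(Bs/b)\boldsymbol x^H\boldsymbol M\boldsymbol x}=\frac{\exp\max_{\boldsymbol z}\{(Bs/b)\boldsymbol x^H\boldsymbol M\boldsymbol x-\|\boldsymbol z\|^2\}}{\det(\boldsymbol I-s\boldsymbol\Gamma\boldsymbol M\boldsymbol\Gamma)}.$$

Let $\{\boldsymbol e_i\}$ be an orthonormal eigenbasis of $\boldsymbol\Gamma\boldsymbol M\boldsymbol\Gamma$, and let $\boldsymbol w_i=\boldsymbol\Gamma\boldsymbol e_i$, so that $\|\boldsymbol w_i\|\le1$. The function $\ln(1-s\lambda)$ is concave in $\lambda$ and vanishes at zero. Jensen's inequality and (6) therefore show that the logarithm of the determinant is

$$\sum_i\ln(1-s\boldsymbol w_i^H\boldsymbol M\boldsymbol w_i)\ge\sum_i\boldsymbol w_i^H\ln(\boldsymbol I-s\boldsymbol M)\boldsymbol w_i=B\,\mathsf E[\boldsymbol u^H\ln(\boldsymbol I-s\boldsymbol M)\boldsymbol u]\ge B\alpha s.$$

Since $\|\boldsymbol z\|^2\ge(B/b)\|\boldsymbol x-\bar{\boldsymbol x}\|^2$, the maximum in the numerator is at most

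$$\frac Bb\max_{\boldsymbol x}\{s\boldsymbol x^H\boldsymbol M\boldsymbol x-\|\boldsymbol x-\bar{\boldsymbol x}\|^2\}=\frac{B(1-b)}b\big(\boldsymbol u_0^H(\boldsymbol I-s\boldsymbol M)^{-1}\boldsymbol u_0-1\big).$$

For $b=1$ this is zero, and $s=s_\alpha$ gives (8).

For $b<1$, let $t$ be the number in (5) for $\boldsymbol u_0$. For $s<\min\{t,s_\alpha\}$, the probability is at most

$$\exp\Big(-\frac{B\alpha}b\big[bs+(1-b)s/t\big]\Big).$$

Let $s$ increase to $\min\{t,s_\alpha\}$. In the limit, the bracket is at least $s_\alpha$ if $t\ge s_\alpha$, and at least $1-b$ otherwise. ∎

### B. Proof of the lower bounds in Theorem II.1

Take $\omega$ uniform on $\Omega$ and $B=\sigma N$. Fix $0<\delta\le\eta/2$, and let $b=(1+\delta)\beta\le1-\eta/2$. We first show that the test vector in (9) must usually be rejected.

Let $\Omega_N=\Omega\cap(2\pi/N^2)\mathbb Z$. This grid has at most $2N^2$ points. Since $\|\boldsymbol u(\omega)-\boldsymbol u(\omega')\|\le N|\omega-\omega'|$, for large $N$ every element of $\mathcal U$ is within $2\pi/N$ of a grid vector.

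Let $\boldsymbol\Pi_\omega$ be the projector onto the span of $\boldsymbol u_0$ and $\boldsymbol u(\omega)$. The variable $\|\boldsymbol g\|^2$ has mean $1$ and variance at most $1/B$. Also,

$$\Pr(\|\boldsymbol\Pi_\omega\boldsymbol g\|>N^{-1/4})\le2e^{-\sigma\sqrt N/2}.$$

With probability tending to one, it follows that $\|\boldsymbol x\|=1+o(1)$ and

$$\operatorname{dist}(\boldsymbol x,\mathbb C\boldsymbol u(\omega))\ge\sqrt b\,\|\boldsymbol g-\boldsymbol\Pi_\omega\boldsymbol g\|=(1-o(1))\sqrt b\qquad(\omega\in\Omega_N).$$

Because $b\ge1/N$, we have $2\pi/N=o(\sqrt b)$, and the same estimate holds on all of $\Omega$.

For large $N$, the vector $\sqrt N\boldsymbol x/\|\boldsymbol x\|$ thus lies outside $\mathcal T(\epsilon_2)$ with probability at least $1/2$. Under (3), it then violates one of the $m$ constraints. A union bound and (9) give

$$\ln m^\star\ge\frac L{1+\delta}\min\Big\{\frac\kappa{1+33\alpha},\frac\eta{2\alpha}\Big\}-\ln2.$$

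Both lower bounds follow. ∎

### C. Ellipsoidal and other inhomogeneous constraints

Phase rotation does not make a general ellipsoidal constraint homogeneous. The following theorem covers this case. The constraint only has to hold near the vectors of $\mathcal U$ with their given phases.

**Theorem III.4** *Assume (7), and let $0<r\le1$. Let $q(\boldsymbol x)=\boldsymbol x^H\boldsymbol M\boldsymbol x+2\Re(\boldsymbol b^H\boldsymbol x)+c$, with $\boldsymbol M$ Hermitian and $c$ real. Suppose that $q\le0$ at every unit vector within distance $r$ of $\mathcal U$. If $\bar{\boldsymbol u}=\mathsf E\boldsymbol u$ and $\boldsymbol g\sim\mathcal{CN}(\bar{\boldsymbol u},\boldsymbol\Sigma-\bar{\boldsymbol u}\bar{\boldsymbol u}^H)$, then*

$$\Pr\big(q(\boldsymbol g/\|\boldsymbol g\|)>0\big)\le2\exp(-r^4B/25000).$$

*Proof:* See Appendix A. ∎

**Corollary III.5** *Consider a half-wavelength ULA with a fixed sector, and let $0<\epsilon\le N$. Suppose that $m$ Hermitian quadratic constraints, homogeneous or not, accept every $\boldsymbol a$ with $\|\boldsymbol a\|^2=N$ and $\min_{\theta\in\Theta}\|\boldsymbol a-\boldsymbol d(\theta)\|^2\le\epsilon$. If*

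$$m\le\tfrac14\exp\big(\sigma\epsilon^2/(25000N)\big),$$

*then, as $N\to\infty$, they also accept a vector with $\|\boldsymbol a\|^2=N$ and $\max_{\theta\in\Theta}|\boldsymbol d^H(\theta)\boldsymbol a|=o(N)$.*

*Proof:* Take $r^2=\epsilon/N$ and $B=\sigma N$. All the constraints accept $\sqrt N\boldsymbol g/\|\boldsymbol g\|$ with probability at least $1/2$. Since $\|\bar{\boldsymbol u}\|^2\le1/B$, the grid argument of Section III-B gives $\|\boldsymbol g\|\to1$ and $\max_{\boldsymbol u\in\mathcal U}|\boldsymbol u^H\boldsymbol g|\to0$ in probability. ∎

## IV. A Family of Constraints That Attains the Bound

The idea is to reject a given vector by examining only a fraction of order $\alpha/\beta$ of the sector. Within that part, a constraint demands a minimum energy in a subspace of relative dimension of order $\alpha$. This subspace has dimension of order $L$. A random choice of it captures too little of the given vector with probability $e^{-O(L)}$.

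Throughout this section, $\delta>0$ is below a small absolute constant, and the constants in $O(\cdot)$ are absolute. The letter $K$ denotes constants depending on $\delta$ and $\sigma$, and $N$ is large in terms of $\delta$ and $\sigma$. Recall that $1/N\le\alpha\le3\beta/4$.

### A. A localized model of the sector

We use coordinates in the orthonormal basis $\boldsymbol u(2\pi i/N)$, $i\in\mathbb Z_N$, and call the indices bins. For a set $S$ of bins, $\boldsymbol P_S$ is the coordinate projector and $\boldsymbol x_S=\boldsymbol P_S\boldsymbol x$. The Dirichlet kernel satisfies

$$|\boldsymbol u^H(\omega)\boldsymbol u(\omega')|\le1/(2D),\tag{10}$$

where $D$ is the distance between $N\omega/2\pi$ and $N\omega'/2\pi$ modulo $N$.

Let $W=\lceil1/(\delta^2\alpha)\rceil$. Split $\mathbb Z_N$ into *cells* of $W$ consecutive bins, adding any remainder to the last cell. If $N<W$, there is one cell.

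For $\omega\in\Omega_N$, let $i=\lfloor N\omega/2\pi\rfloor$ be its bin. By (10), the energy of $\boldsymbol u(\omega)$ outside the cell of $i$ and its two neighbors is at most $1/W\le\delta^2\alpha$. The first $\ell=\lceil\ln N\rceil$ terms of the Taylor series about $2\pi i/N$ approximate $\boldsymbol u(\omega)$ within $(2\pi)^\ell/\ell!\le1/N$. Restrict this Taylor polynomial to the three cells, normalize it, and call the result $\boldsymbol v(\omega)$.

The set $\mathcal V$ of these vectors has the following properties.

1) It has at most $2N^2$ elements, and its Hausdorff distance from $\mathcal U$ is at most $3\delta\sqrt\alpha$.
2) Each element is supported on three consecutive cells. We call these cells *active*. The active cells form a run of $n\le\sigma N/W+5$ cells.
3) The elements with bin $i$ lie in a subspace $\mathcal R_i$ of dimension at most $\ell$.

Put $\bar\alpha=(1+3\delta)^2\alpha\le4/5$, $\bar\beta=(1-3\delta)^2\beta$, and $\mu(\boldsymbol x)=\max_{\boldsymbol v\in\mathcal V}|\boldsymbol v^H\boldsymbol x|$. Call a matrix $\boldsymbol G\succeq\boldsymbol 0$ *valid at* $\boldsymbol v$ if $\boldsymbol z^H\boldsymbol G\boldsymbol z\ge1$ on $\mathcal C(\boldsymbol v,\bar\alpha)$, and *valid* if this holds for every $\boldsymbol v\in\mathcal V$.

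It suffices to find a family of valid matrices such that every vector of

$$\mathcal X=\{\boldsymbol x\mid\|\boldsymbol x\|=1,\ \mu(\boldsymbol x)^2\le1-\bar\beta\}$$

satisfies $\boldsymbol x^H\boldsymbol G\boldsymbol x<1$ for some member. By property 1), the matrices $\boldsymbol M=\boldsymbol I-\boldsymbol G$ then give (3).

### B. Two building blocks

**Lemma IV.1** *Let $\mathcal R$ be a subspace that meets $\mathcal V$, and let $\rho=\delta\alpha$. There is a family of at most $(3/\rho)^{2\dim\mathcal R}$ matrices $\boldsymbol G_{\mathcal R}\succeq\boldsymbol 0$, of norm $O(1/\rho)$, that are valid at every $\boldsymbol v\in\mathcal V\cap\mathcal R$. For every unit vector $\boldsymbol x$, one of them satisfies*

$$\boldsymbol x^H\boldsymbol G_{\mathcal R}\boldsymbol x\le\mu(\boldsymbol x)^2/(1-\bar\alpha)+O(\rho).$$

*Proof:* Let $\boldsymbol w$ range over a $\rho$-net of the unit sphere of $\mathcal R$, and let $\boldsymbol\Pi$ be the projector onto $\mathcal R\cap\boldsymbol w^\perp$. Put $\mu_w=\max_{\boldsymbol v\in\mathcal V\cap\mathcal R}|\boldsymbol v^H\boldsymbol w|$ and

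$$\boldsymbol G_{\mathcal R}=\frac{(1+\rho)\mu_w^2\boldsymbol w\boldsymbol w^H+(1+1/\rho)\boldsymbol\Pi}{1-\bar\alpha}.$$

For $\boldsymbol v\in\mathcal V\cap\mathcal R$,

$$|\boldsymbol v^H\boldsymbol z|^2\le(\mu_w|\boldsymbol w^H\boldsymbol z|+\|\boldsymbol\Pi\boldsymbol z\|)^2\le(1-\bar\alpha)\boldsymbol z^H\boldsymbol G_{\mathcal R}\boldsymbol z,$$

which proves validity. Given $\boldsymbol x$, choose $\boldsymbol w$ with $\|\boldsymbol\Pi\boldsymbol x\|\le\rho$. Then $\mu_w|\boldsymbol w^H\boldsymbol x|\le\mu(\boldsymbol x)+\rho$, and the bound follows. ∎

**Lemma IV.2** *Let $\boldsymbol p$ be a unit vector supported on $S$, let $0<t<1$, and let $k\ge3\delta^{-2}\ln N$. Let $\boldsymbol\Phi$ have $k$ rows, with independent $\mathcal{CN}(0,1/k)$ entries in the columns of $S$ and zeros elsewhere. With probability at least $e^{-kh(t)}/(6\sqrt k)$,*

$$\|\boldsymbol\Phi\boldsymbol p\|^2\le t,\qquad\|\boldsymbol\Phi\|\le\sqrt{|S|/k}+3,\qquad\|\boldsymbol\Phi\boldsymbol v\|\ge(1-\delta)\operatorname{dist}(\boldsymbol v_S,\mathbb C\boldsymbol p)\quad(\boldsymbol v\in\mathcal V).\tag{11}$$

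*Proof:* The variable $k\|\boldsymbol\Phi\boldsymbol p\|^2$ has the gamma law of shape $k$. The first event thus has probability at least $e^{-kt}(kt)^k/k!\ge e^{-kh(t)}/(e\sqrt k)$.

Condition on $\boldsymbol\Phi\boldsymbol p$, which is independent of the restriction of $\boldsymbol\Phi$ to $\boldsymbol p^\perp$. A $k\times n'$ standard complex Gaussian matrix has norm above $\sqrt{n'}+2\sqrt k$ with probability at most $e^{-k}$ [15, Sec. 6.2]. Hence the second condition fails with conditional probability at most $e^{-k}$.

Each $\boldsymbol\Phi\boldsymbol v$ is a fixed vector plus $\operatorname{dist}(\boldsymbol v_S,\mathbb C\boldsymbol p)$ times a $\mathcal{CN}(\boldsymbol 0,\boldsymbol I/k)$ vector. A shift only decreases the Laplace transform of the squared norm. By the Chernoff bound, the third condition fails for a given $\boldsymbol v$ with probability at most $e^{-kh((1-\delta)^2)}\le e^{-k\delta^2}\le N^{-3}$. These failure probabilities sum to less than $1/2$. ∎

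### C. Rejecting one vector

Assume that $\alpha\le\delta^4$. Fix $\boldsymbol x\in\mathcal X$ and write $\mu=\mu(\boldsymbol x)$. For a union of cells $Z$, let $\partial Z$ consist of the cells outside $Z$ that are at most two cells away from it.

*Step 1: Removing the peaks.* Start with $Z$ equal to the three cells of a vector of $\mathcal V$ that attains $\mu$. Then $\gamma:=\|\boldsymbol x_Z\|^2-\mu^2\ge0$. Enlarge $Z$, updating $\gamma$, for as long as one of two rules applies.

(a) If $\gamma<2\alpha$ and $\boldsymbol x$ has energy above $\delta^3\alpha$ on a cell outside $Z$, add that cell.

(b) If $\|\boldsymbol x_{\partial Z}\|^2>\delta^3(\gamma+\alpha)$, add $\partial Z$.

Rule (a) is used at most $2\delta^{-3}+1$ times. Rule (b) creates no new run of cells, and it multiplies $\gamma+\alpha\in[1/N,2]$ by at least $1+\delta^3$. The final $Z$ therefore has at most $K$ runs and at most $K\ln N$ cells. In particular, $\alpha|Z|\le K\ln N$.

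*Step 2: Choosing part of the sector.* Let $Y$ be the union of the active cells outside $Z$. Put

$$\gamma'=1-\mu^2-\|\boldsymbol x_Y\|^2\ge\gamma,\qquad\alpha^+=(1+\sqrt\delta)\alpha,\qquad f=\frac{\alpha^+}{(1-\tau)\bar\beta}.$$

Here $f<1$, because $\alpha/\beta\le3/4$ and $1-\tau>0.78$.

If $\gamma'\ge\alpha^+$, take $S_0=S=\emptyset$.

Otherwise $\gamma<2\alpha$, so every cell outside $Z$ has energy at most $\delta^3\alpha$. Moreover $\|\boldsymbol x_Y\|^2\ge\bar\beta-\gamma'$. Arrange the $n$ active cells in a cycle. By averaging, there is a cyclic run $S_0$ of $\lceil fn\rceil$ of them for which $S=S_0\setminus Z$ satisfies

$$\|\boldsymbol x_S\|^2\ge f(\bar\beta-\gamma')\ge\alpha/5.$$

The last inequality uses $\gamma'<\alpha^+<(1-\tau)\bar\beta$. Each $\boldsymbol v\in\mathcal V$ occupies three cells, so

$$|\boldsymbol v^H\boldsymbol x_S|^2\le3\delta^3\alpha\le\delta^2\|\boldsymbol x_S\|^2.\tag{12}$$

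In both cases, put $A=Y\setminus S$ and $F=\partial Z\cup(\partial S_0\setminus Z)$. The set $\partial S_0$ has at most eight cells, and we obtain

$$\gamma'+(1-\tau)\|\boldsymbol x_S\|^2\ge\alpha^+,\qquad\|\boldsymbol x_F\|^2\le\delta^3(\gamma'+9\alpha),\qquad|S|\le f\sigma N+7W.\tag{13}$$

*Step 3: The matrix.* Let $\boldsymbol\Phi$ satisfy (11) on $S$, with

$$\boldsymbol p=\boldsymbol x_S/\|\boldsymbol x_S\|,\qquad t=\tau^3,\qquad k=\Big\lceil\frac{\bar\alpha|S|}{(1-\tau)^2}+\frac{3\ln N}{\delta^2}\Big\rceil.$$

If $S$ is empty, take $\boldsymbol\Phi=\boldsymbol 0$. Choose a unit vector $\boldsymbol p'$ supported on $Z$ with $\boldsymbol x_Z\in\mathbb C\boldsymbol p'$. Let $\boldsymbol\Psi$ satisfy (11) on $Z$ for the vector $\boldsymbol p'$, with

$$t'=\delta\alpha,\qquad k'=\lceil\delta^{-2}(\bar\alpha|Z|+3\ln N)\rceil\le K\ln N.$$

Call $\boldsymbol v(\omega)$ *central* if $\operatorname{dist}(\boldsymbol u(\omega),\mathbb C\boldsymbol p')\le0.2$. Any two central vectors have $|\boldsymbol u^H(\omega)\boldsymbol u(\omega')|>1/2$, so by (10) their bins differ by at most one. All central vectors thus lie in one subspace $\mathcal R=\mathcal R_{i-1}+\mathcal R_i+\mathcal R_{i+1}$. Take $\boldsymbol G_{\mathcal R}$ for $\boldsymbol x$ from Lemma IV.1, or take it to be zero if no vector is central. Define

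$$\boldsymbol G=\frac{\boldsymbol P_A}{1-\bar\alpha}+\frac4{\delta^2}\boldsymbol P_F+\frac{\boldsymbol\Phi^H\boldsymbol\Phi}{(\tau-3\delta)^2}+400\,\boldsymbol\Psi^H\boldsymbol\Psi+\boldsymbol G_{\mathcal R}.\tag{14}$$

**Lemma IV.3** *The matrix (14) is valid, $\|\boldsymbol G\|\le KN$, and $\boldsymbol x^H\boldsymbol G\boldsymbol x\le1-\delta\alpha$.*

*Proof:* The norm bound follows from (11) and Lemma IV.1. Let $\boldsymbol v\in\mathcal V$ and $\boldsymbol z\in\mathcal C(\boldsymbol v,\bar\alpha)$. Every matrix $\boldsymbol Q$ satisfies

$$\|\boldsymbol Q\boldsymbol z\|\ge(1-\bar\alpha)\|\boldsymbol Q\boldsymbol v\|-\sqrt{\bar\alpha}\,\|\boldsymbol Q\|,$$

and here $\sqrt{\bar\alpha}\le\delta/3$. All five terms of (14) are positive semidefinite, so it suffices to find one that is valid at $\boldsymbol v$.

If $\|\boldsymbol v_F\|\ge\delta$, then $\|\boldsymbol z_F\|\ge\delta/2$, and the second term is valid. Suppose now that $\|\boldsymbol v_F\|<\delta$, and consider the three cells of $\boldsymbol v$.

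1) If they avoid $Z\cup S$, they lie in $A$. Then $\|\boldsymbol z_A\|^2\ge|\boldsymbol v^H\boldsymbol z|^2\ge1-\bar\alpha$, and the first term is valid.

2) If they meet $S$ but not $Z$, they lie in $S\cup F$. By (12), $\operatorname{dist}(\boldsymbol v_S,\mathbb C\boldsymbol p)^2\ge1-2\delta^2$. Hence $\|\boldsymbol\Phi\boldsymbol z\|\ge(1-2\delta)-(1-\tau)-\delta=\tau-3\delta$, and the third term is valid.

3) If they meet $Z$, they lie in $Z\cup F$, so $\|\boldsymbol v-\boldsymbol v_Z\|<\delta$. If $\operatorname{dist}(\boldsymbol v_Z,\mathbb C\boldsymbol p')\ge0.1$, then $\|\boldsymbol\Psi\boldsymbol z\|\ge0.1(1-2\delta)-2\delta\ge0.05$, and the fourth term is valid. Otherwise $\boldsymbol v$ is central, and the fifth term is valid.

It remains to evaluate $\boldsymbol G$ at $\boldsymbol x$. We have $\|\boldsymbol x_A\|^2+\mu^2=1-\gamma'-\|\boldsymbol x_S\|^2$. By (11), (13) and Lemma IV.1,

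$$\begin{aligned}\boldsymbol x^H\boldsymbol G\boldsymbol x&\le\frac{1-\gamma'-\|\boldsymbol x_S\|^2}{1-\bar\alpha}+4\delta\gamma'+(\tau+O(\delta))\|\boldsymbol x_S\|^2+O(\delta\alpha)\\&\le1+(1+O(\delta))\alpha-(1-O(\delta))\big(\gamma'+(1-\tau)\|\boldsymbol x_S\|^2\big)\\&\le1-(\sqrt\delta-O(\delta))\alpha\le1-\delta\alpha.\qquad∎\end{aligned}$$

### D. Proof of the upper bounds in Theorem II.1

Let $\alpha\le\delta^4$. We use the random covering argument of rate–distortion theory. By (13),

$$k\le(1+O(\sqrt\delta))\frac L{(1-\tau)^3}+K\ln N.$$

Also $h(\tau^3)=\kappa(1-\tau)^3$ and $k'h(t')\le K\ln^2N$. By Lemma IV.2, independent Gaussian matrices $\boldsymbol\Phi$ and $\boldsymbol\Psi$ suit a given $\boldsymbol x$ with probability at least

$$\pi_0=\exp\big(-(\kappa+O(\sqrt\delta))L-K\ln^2N\big).$$

There are at most $N^K$ possible pairs $(Z,S_0)$, since each consists of at most $K$ runs. A pair determines $S$, $A$, $F$, $k$ and $k'$. For every pair, draw $\lceil N^2/\pi_0\rceil$ independent copies of $(\boldsymbol\Phi,\boldsymbol\Psi)$. For a given $\boldsymbol x$, all copies drawn for its pair fail with probability at most $e^{-N^2}$. The set $\mathcal X$ has an $N^{-3}$-net of at most $(3N^3)^{2N}$ of its own points. Hence some outcome provides a suitable copy for every net point.

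Fix such an outcome. Combine each copy, as in (14), with each of the at most $1+N(3N/\delta)^{6\ell}$ possible matrices $\boldsymbol G_{\mathcal R}$. Keep the resulting matrices that are valid. Their number is at most

$$\exp\big((\kappa+O(\sqrt\delta))L+K\ln^2N\big).$$

By Lemma IV.3, every net point satisfies $\boldsymbol x^H\boldsymbol G\boldsymbol x\le1-\delta/N$ for some kept matrix of norm at most $KN$. Moving the point by $N^{-3}$ changes this value by at most $2KN^{-2}$. Thus all of $\mathcal X$ is rejected. Since $\delta$ can be arbitrarily small, part 1) follows.

For part 2), fix $\delta$. Only the case $\alpha>\delta^4$ remains. Apply Lemma IV.1 to the coordinate subspace of all active cells, which contains $\mathcal V$ and has dimension at most $\sigma N+K$. Every resulting matrix is valid. Since $\bar\beta-\bar\alpha\ge\alpha/4$, each $\boldsymbol x\in\mathcal X$ satisfies

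$$\boldsymbol x^H\boldsymbol G_{\mathcal R}\boldsymbol x\le\frac{1-\bar\beta}{1-\bar\alpha}+O(\delta\alpha)<1$$

for one of them. Hence $\ln m^\star\le K\sigma N$. As $L\ge\delta^8\sigma N$, the proof is complete. ∎

## V. Examples

The following examples are evaluations of the bounds and involve no simulation.

### A. Example 1: A narrow sector

The first example of [1] has $N=12$ and $\Theta=[0°,10°]$, so $\sigma N\approx1.04$. The sector is about one beamwidth wide, and our bounds give no obstruction. This is consistent with the good performance reported there for a single similarity constraint.

### B. Example 2: A large array

Let $N=512$ and $\Theta=[0°,30°]$, so that $B=128$. The similarity parameter $0.3N$ used in [1] corresponds to $\alpha=1-0.85^2=0.2775$. The vector $\boldsymbol g$ in (8) is the spatial signature of a source scattered over the whole sector. Any homogeneous constraint that tolerates this mismatch throughout the sector rejects $\boldsymbol g$ with probability below $10^{-3}$. Any three such constraints therefore accept it, after normalization, with probability above $0.997$.

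### C. Example 3: Two asymptotic regimes

If $\epsilon_2=2\epsilon_1$ and $\ln^2N\ll\epsilon_1\ll N$, then $\ln m^\star\sim(\kappa/2)\sigma\epsilon_1$. The number of constraints is superpolynomial although the relative mismatch tends to zero.

If $\epsilon_2=N/2$, the estimate only has to keep half of its energy along some steering vector of the sector. Even then, $\ln m^\star\sim2\kappa\sigma\epsilon_1^2/N$ for $\sqrt N\ln N\ll\epsilon_1\ll N$.

## VI. Conclusion

We have determined how many homogeneous quadratic constraints are needed to keep a ULA steering vector estimate near a sector while tolerating mismatch. Under the conditions of Theorem II.1, the logarithm of this number is asymptotic to $\kappa\sigma\epsilon_1^2/\epsilon_2$. Designs with a fixed number of quadratic constraints on the steering vector alone therefore cannot do both jobs for large arrays at a fixed relative mismatch.

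The result limits the formulation and does not imply computational hardness. An auxiliary vector gives a short exact description, and one can also solve a separate single-ball problem for each direction of a grid. We have not determined the sharp constant for inhomogeneous constraints or for mismatch proportional to $N$.

## Appendix A
## Proof of Theorem III.4

Let $P$ be the probability in the theorem, and assume that $P>0$. Let $\boldsymbol x_0$ maximize $q$ on the unit sphere, and scale $q$ so that $q(\boldsymbol x_0)=1$. The Lagrange condition gives $\boldsymbol G\boldsymbol x_0=\boldsymbol b$, where $\boldsymbol G=\lambda\boldsymbol I-\boldsymbol M$ for some real $\lambda$. Writing $\|\boldsymbol y\|_G^2=\boldsymbol y^H\boldsymbol G\boldsymbol y$, we obtain

$$q(\boldsymbol x)=1-\|\boldsymbol x-\boldsymbol x_0\|_G^2\qquad(\|\boldsymbol x\|=1).\tag{15}$$

The real multiples of the vectors $\boldsymbol x-\boldsymbol x_0$ are dense in $\mathbb C^N$. The maximality of $\boldsymbol x_0$ thus implies $\boldsymbol G\succeq\boldsymbol 0$.

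We claim that for all $\boldsymbol y\in\mathbb C^N$ and $\boldsymbol u\in\mathcal U$,

$$\|\boldsymbol y-\boldsymbol x_0\|_G^2\ge\|\boldsymbol y\|^2+\frac{r^2}{24}-\frac{126\,\xi^2}{r^2},\qquad\xi^2:=\|\boldsymbol y-\boldsymbol u\|^2+|\boldsymbol x_0^H\boldsymbol u|^2.\tag{16}$$

If $\xi>r/10$, then $\|\boldsymbol y\|\le11\xi/r$ and $r^2/24\le5\xi^2/r^2$, so the right side is nonpositive. If $\xi\le r/10$, put

$$w=\boldsymbol y^H\boldsymbol x_0,\qquad z=\frac{(\|\boldsymbol y\|^2-1)/2+jr/3}{1-w},\qquad\boldsymbol x=\frac{\boldsymbol y+z\boldsymbol x_0}{1+z}.$$

We have $|w|\le\sqrt2\,\xi$ and $\big|\|\boldsymbol y\|^2-1\big|/2\le0.105\,r$. Consequently $r/\sqrt{12}\le|z|\le0.41\,r$. The choice of $z$ gives

$$|1+z|^2=\|\boldsymbol y\|^2+2\Re(zw)+|z|^2=\|\boldsymbol y+z\boldsymbol x_0\|^2,$$

so $\|\boldsymbol x\|=1$. Since $\boldsymbol y-\boldsymbol x=z(\boldsymbol x-\boldsymbol x_0)$, we get $\|\boldsymbol x-\boldsymbol u\|\le2|z|+\xi\le r$, and hence $q(\boldsymbol x)\le0$. Now (15) and the identity $\boldsymbol y-\boldsymbol x_0=(1+z)(\boldsymbol x-\boldsymbol x_0)$ yield

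$$\|\boldsymbol y-\boldsymbol x_0\|_G^2\ge|1+z|^2\ge\|\boldsymbol y\|^2+|z|^2/2-2|w|^2\ge\|\boldsymbol y\|^2+r^2/24-4\xi^2.$$

This proves (16).

Next we use Talagrand's transportation inequality [16]. In complex normalization, it states that a law with relative entropy $\Lambda$ with respect to $\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ can be coupled to $\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ with mean squared distance at most $\Lambda$.

Let $\boldsymbol g'$ have the law of $\boldsymbol g$ conditioned on $q(\boldsymbol g/\|\boldsymbol g\|)>0$. The relative entropy is $\Lambda=\ln(1/P)$. The covariance of $\boldsymbol g$ is at most $\boldsymbol I/B$, so there is a coupling with $\mathsf E\|\boldsymbol g'-\boldsymbol g\|^2\le\Lambda/B$. Put $\boldsymbol x'=\boldsymbol g'/\|\boldsymbol g'\|$. Then

$$\|\boldsymbol x'-\boldsymbol g\|\le\big|\|\boldsymbol g\|-1\big|+2\|\boldsymbol g'-\boldsymbol g\|,\qquad\mathsf E(\|\boldsymbol g\|-1)^2\le\operatorname{Var}\|\boldsymbol g\|^2\le\operatorname{tr}\boldsymbol\Sigma^2\le1/B.$$

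Thus $\mathsf E\|\boldsymbol x'-\boldsymbol g\|^2\le(2+8\Lambda)/B$.

Finally, we pass from $\boldsymbol g$ to $\boldsymbol u$. By linear regression, write $\boldsymbol x'=\boldsymbol Q\boldsymbol g+\boldsymbol c+\boldsymbol e$ with $\mathsf E\boldsymbol e=\boldsymbol 0$ and $\mathsf E[\boldsymbol e\boldsymbol g^H]=\boldsymbol 0$. Let $\boldsymbol y=\boldsymbol Q\boldsymbol u+\boldsymbol c+\boldsymbol e'$, where $\boldsymbol e'$ is a copy of $\boldsymbol e$ independent of $\boldsymbol u$. The pairs $(\boldsymbol y,\boldsymbol u)$ and $(\boldsymbol x',\boldsymbol g)$ have the same means and the same Hermitian second moments. Therefore

$$\mathsf E\|\boldsymbol y\|^2=1,\qquad\mathsf E\|\boldsymbol y-\boldsymbol x_0\|_G^2\le1,\qquad\mathsf E\xi^2\le(3+8\Lambda)/B.$$

Taking expectations in (16) gives $3+8\Lambda\ge r^4B/3024$. Hence $P\le e^{3/8}\exp(-r^4B/24192)$, which implies the theorem. ∎
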